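# The Price of Cache-Obliviousness on a Multicore with a Shared Cache

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Gao proposed processor-aware but cache-oblivious (PACO) partitioning for $p$ processors with private caches, as a step toward cache-obliviousness on arbitrary architectures. The processors of a multicore also share a cache. Cole and Ramachandran left open whether both levels can be used optimally without knowing their sizes.

We show that in general they cannot, and we determine the loss. We assume ideal caches with one-word lines, no recomputation, and linear speedup. Each processor's sequence of operations is fixed independently of the cache sizes. These sizes range from a fixed power of $p$ to $n^{1/3}$, and the problem size $n$ is at least a larger fixed power of $p$. For each computation below, a cache-aware program is optimal at both levels up to a constant. The best oblivious program loses a factor of $\Theta(p)$ for the standard LCS dynamic program, $\Theta(\sqrt p)$ for direct evaluation of the 1D and GAP recurrences, $\Theta(p^{1/6})$ for classic matrix multiplication, and $\Theta(p^{\log_4 7-1})$ for Strassen's recursion.

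For affine loop nests that sum terms from read-only arrays, with subscripts that determine the iteration, the loss is $\Theta(p^{\theta(1-1/\sigma)})$. Here $\sigma>1$ is the optimum of the nest's Hölder–Brascamp–Lieb linear program, and $\theta$ is the largest weight that an optimal solution puts on the output. For classic matrix multiplication we find the whole trade-off between the two levels, and attain it with asymptotically perfect load balance on any $p=o(n)$ processors.

## I. Introduction

**Table I. Main results**, in the model of Section II and the parameter range of Section III-A. Here $\omega_0=\log_2 7$.

| Computation | Optimal cost $q(Z)$ | Loss from splitting the shared cache equally | Least loss of any oblivious program |
|---|---|---|---|
| LCS (Theorem 3) | $n^2/Z$ | $p$ | $\Theta(p)$ |
| Affine loop nest (Corollary 8) | $n^d/Z^{\sigma-1}$ | $p^{\sigma-1}$ | $\Theta(p^{\theta(1-1/\sigma)})$ |
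| 1D (Theorem 9) | $n^2/Z$ | $p$ | $\Theta(p^{1/2})$ |
| GAP (Theorem 9) | $n^3/Z$ | $p$ | $\Theta(p^{1/2})$ |
| Classic MM (Theorem 10) | $n^3/\sqrt Z$ | $p^{1/2}$ | $\Theta(p^{1/6})$ |
| Strassen (Theorem 11) | $n^{\omega_0}/Z^{\omega_0/2-1}$ | $p^{\omega_0/2-1}$ | $\Theta(p^{\omega_0/2-1})$ |

**Table II. Acronyms and notations**

| Symbol | Meaning |
|---|---|
| LCS, MM | longest common subsequence, matrix multiplication |
| $Z_1,\ Z_2$ | size of a private cache, size of the shared cache |
| $W,\ T,\ S$ | principal operations, parallel steps, speed $W/T$ |
| $Q^{\rm pr},\ Q^{\rm sh}$ | total private cost, shared cost |
| $X$ | number of computed values passed between processors |

On one processor, a single recursive program can be optimal for all cache sizes at once [2]. Ballard et al. [3, Sect. 6.2] called it a fundamental open problem to find an equivalent technique for arbitrary architectures. Tang and Gao [1] approach this problem by letting the program know $p$ and nothing about the caches. Their PACO algorithms balance the work on an arbitrary number of processors and have low cost in private caches.

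The next architecture to consider is the ordinary multicore, where the private caches sit above a shared one. Either level alone can be handled without knowing its size: private caches by work stealing [4] or by PACO, and a shared cache by parallel depth-first scheduling [5]. The known general methods that are optimal at both levels use the cache sizes, in the algorithm or in the scheduler [6]–[9].

Cole and Ramachandran [10, Sect. 5.2] observe that an oblivious execution can treat the shared cache as $p$ equal private parts. They note that this is not optimal, and describe doing better obliviously as challenging. We know of no earlier lower bound showing that any loss is necessary for the computations in Table I.

**Contributions (Table I):** We determine this loss, which we call the *price* of obliviousness. The results concern programs without recomputation that run with linear speedup on ideal caches, with $n$ at least a fixed power of $p$.

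1. The price is polynomial in $p$ for LCS, 1D, GAP, MM and Strassen. The lower bounds allow arbitrary partitions and orders, recursive or not. They even allow the interleaving of the processors to depend on the machine. In each case, a program that is optimal for private caches of all admissible sizes can do no better, in the worst case, than the equal split.
2. The equal split is not always the best compromise. For affine loop nests we give PACO algorithms that accept more private misses in exchange for fewer shared ones, and they match the lower bound. The same guarantee holds at a cache shared by any range of consecutive processors, so deeper trees of caches cost no more.
3. For classic MM, a private overhead $\alpha\in[1,p^{1/4}]$ and the best shared overhead $\beta$ that goes with it satisfy $\alpha^2\beta=\Theta(\sqrt p)$.

Thus the problem of Ballard et al. has a negative answer already for two-level multicores, if it asks for programs whose partition and order do not depend on cache sizes.

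## II. Models

**Programs.** A computation is a DAG of operations. An operation reads $O(1)$ values and creates one new value of one word. Some $W$ operations are *principal*: the cells of LCS, the terms of a sum, or the scalar products of Strassen's algorithm.

A *program* partitions the operations into $p$ sequences, called *threads*. Each operation occurs once. An *execution* gives each operation a step in $\{1,\dots,T\}$, strictly increasing along threads and along dependencies. Its *speed* is $S=W/T\le p$. Idle steps are allowed and can represent stalls.

An oblivious program may depend on $n$ and $p$, but not on cache sizes. Our lower bounds let its execution depend on the machine. Our oblivious upper bounds use one execution for all machines. A runtime that reassigns work after measuring cache behavior lies outside this model.

**Caches.** The *cost* of a sequence of operations with cache size $Z$ is the least number of loads and stores needed under these rules:

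- The cache starts empty and holds at most $Z$ values. Discarding a value is free.
- An operation needs the values it reads to be resident, and leaves its result resident.
- A value created in the sequence can be loaded only after it has been stored.
- A value created in the sequence must be stored if it is an output or is read outside the sequence.

For a set $I$ of threads, let $Q_I(Z)$ be the cost of their operations merged in order of steps, with ties broken in the best way. Define
$$Q^{\rm pr}(Z)=\sum_{i=1}^p Q_{\{i\}}(Z),\qquad Q^{\rm sh}(Z)=Q_{\{1,\dots,p\}}(Z).$$
The private cost depends only on the program.

A *machine* $(Z_1,Z_2)$ has $p$ private caches of size $Z_1$ and a shared cache of size $Z_2\ge pZ_1$, following [6]. It pays $Q^{\rm pr}(Z_1)$ and $Q^{\rm sh}(Z_2)$. We count the two levels separately, since keeping copies of all private contents at most doubles the shared space. Lines of $L$ words reduce any cost by a factor of at most $O(L)$, so the lower bounds carry over after division by $L$. The upper bounds are stated for $L=1$.

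Let $X$ be the number of values created by one thread and read by another. Each must be stored by its creator, so
$$X\le Q^{\rm pr}(Y)\qquad\text{for every }Y. \tag{1}$$

Constants may depend on the computation, but not on $n$, $p$ or the cache sizes. The letter $\delta$ denotes a sufficiently small positive constant. In upper bounds we freely use $O(Z)$ words of cache, since rescaling $Z$ changes the bounds by constant factors. Any single operation can be served with $O(1)$ transfers.

## III. Lower Bounds and PACO Algorithm Design

**General argument:** A program that uses large private caches well rarely passes a computed value between threads. Its threads therefore have almost disjoint sets of live intermediate values. When they run together in a shared cache of size $Z$, each has room for about $Z/p$ of these values.

This settles the price for LCS and Strassen. In a loop nest the read-only operands can still be shared, so it pays to use tiles with few partial sums. Such tiles are inefficient for private caches, and the price is the point where the two losses meet.

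### A. Complexity counting

Each computation below has an exponent $\sigma>1$. We compare costs with
$$q(Z)=W/Z^{\sigma-1},$$
which is the order of its optimal sequential cost in the range considered [3], [11], [12], [15].

**Price of obliviousness:** Fix a constant $\tau$ and an integer $a$, both sufficiently large for the computation. Let $p\ge2$ and $n\ge p^{a'}$, where the constant $a'$ is sufficiently large in terms of these choices. A machine is *admissible* if
$$Z_1\ge p^a,\qquad pZ_1\le Z_2\le n^{1/3}.$$
A program has *overhead* $\rho\ge1$ on this machine if it has an execution with
$$T\le \tau W/p,\qquad Q^{\rm pr}(Z_1)\le\rho\,q(Z_1),\qquad Q^{\rm sh}(Z_2)\le\rho\,q(Z_2).$$
The *price* is the least $\rho$ for which one program has overhead $\rho$ on all admissible machines. We say that *cache-aware overhead is $O(1)$* if every admissible machine has its own program with overhead $O(1)$.

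Put $Z_*=p^{a+1}$. Suppose a program has overhead $\rho$ on both $(p^a,Z_*)$ and $(Z_*,pZ_*)$. By (1), its execution on the first machine satisfies
$$S\ge p/\tau,\qquad Q^{\rm sh}(Z_*)+X\le2\rho\,q(Z_*). \tag{2}$$
We will therefore bound $Q^{\rm sh}+X$ from below. First we record the equal split.

**Lemma 1** (cf. [10]). *Every execution satisfies $Q^{\rm sh}(pZ)\le Q^{\rm pr}(Z)$.*

*Proof.* Simulate each private cache in its own part of the shared cache. Perform each store just after the value is created, and each load just before it is first needed. A value is then stored before another thread loads it. ∎

Cut an execution into *windows* of $\ell$ consecutive steps. A *piece* consists of the operations of one thread in one window, so it has at most $\ell$ operations. A value created in a piece is *exported* if it is an output or is read outside that piece. Let $E(\ell)$ be the total number of exported values.

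**Lemma 2.** *Let $Z\ge p$ and $\kappa\ge1$, and suppose $\ell=\lceil(4\kappa Z/S)^\sigma\rceil\le W/p$. If $E(\ell)\ge W\ell^{1/\sigma-1}/\kappa$, then*
$$Q^{\rm sh}(Z)+X\ \ge\ (4\kappa)^{-\sigma}S^{\sigma-1}q(Z).$$

*Proof.* Fix an optimal strategy for the shared cache. At most $X$ exported values are read by another thread, and at most $Q^{\rm sh}(Z)$ are ever stored.

Any other exported value is not an output, so its own thread reads it in a later window. It cannot be reloaded, so it is resident at the end of the window that created it. There are at most $Z$ such values per window. Since $\ell\le W/p\le T$, there are at most $2T/\ell$ windows. Hence
$$E(\ell)\le Q^{\rm sh}(Z)+X+\frac{2WZ}{S\ell}.$$
The hypothesis gives $E(\ell)\ge4WZ/(S\ell)$. Thus $Q^{\rm sh}(Z)+X\ge2WZ/(S\ell)$, and the claim follows from $\ell\le2(4\kappa Z/S)^\sigma$. ∎

### B. LCS

We use the standard $n\times n$ DAG. Cell $(i,j)$ reads two input characters and the cells $(i-1,j)$, $(i,j-1)$ and $(i-1,j-1)$. The output is cell $(n,n)$. Here $W=n^2$ and $\sigma=2$.

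**Theorem 3.** *If $Z\ge p$ and $p(Z/S)^2\le\delta n^2$, an execution of the LCS DAG with speed $S$ satisfies*
$$Q^{\rm sh}(Z)+X\ge \frac{Sn^2}{64Z}.$$
*The price is $\Theta(p)$, while cache-aware overhead is $O(1)$.*

*Proof.* **Lower bound:** Take $\kappa=2$ in Lemma 2. For small $\delta$ we have $\ell\le n^2/(16p)$.

A piece $U$ meets at least $\sqrt{|U|}$ rows or at least that many columns. Its last cell in each such row or column is exported, unless that cell lies in the last column or last row of the table. Since $|U|\le\ell$,
$$E(\ell)\ge\sum_U\sqrt{|U|}-2n\ge\frac{n^2}{\sqrt\ell}-2n\ge\frac{n^2}{2\sqrt\ell}.$$
Lemma 2 gives the stated inequality, and (2) gives $\rho=\Omega(p)$.

**Upper bounds:** A $b\times b$ square evaluated consecutively, in any valid order, needs $O(b)$ words and $O(b)$ transfers. Indeed, load its characters and its upper and left borders, keep the latest cell of each diagonal, and store its last row and column.

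Following [7], cut the table into a $p\times p$ grid of blocks and run them by anti-diagonals. Each block is evaluated by one thread in recursive quadrant order. Then $T=O(n^2/p)$ and $Q^{\rm pr}(Z)=O(n^2/Z+pn)$. By Lemma 1 this program has overhead $O(p)$.

A cache-aware program applies the same scheme to squares of side $\Theta(Z_2)$, one square at a time. Its shared cost is $O(n^2/Z_2)$. Its private cost is $O(n^2/Z_1+pn^2/Z_2)=O(n^2/Z_1)$. ∎

### C. Affine loop nests

Fix linear maps $\phi_j:\mathbb Z^d\to\mathbb Z^{d_j}$, $0\le j\le m$, whose kernels intersect only in $0$. Constant offsets in subscripts make no difference. We consider the nest
$$\text{for all }v\in\{1,\dots,n\}^d:\qquad C[\phi_0v]\ \oplus\!=\ f_v\big(A_1[\phi_1v],\dots,A_m[\phi_mv]\big).$$
The arrays $A_j$ are read-only, and $\oplus$ is associative and commutative.

Each of the $W=n^d$ *terms* is evaluated by one operation that reads its *operands* $A_j[\phi_jv]$. That operation may also add the term to a partial sum. The terms of each output are combined by a binary tree that the program is free to choose.

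Let $\mathcal P$ be the set of $s\in\mathbb R_{\ge0}^{m+1}$ such that
$$\dim H\le\sum_{j=0}^m s_j\dim\phi_jH\qquad\text{for all subspaces }H\subseteq\mathbb Q^d.$$
Only finitely many of these inequalities are distinct, and the all-ones vector satisfies them. Define
$$\sigma=\min_{s\in\mathcal P}\sum_js_j,\qquad \theta=\max\Big\{s_0: s\in\mathcal P,\ \sum_js_j=\sigma\Big\}.$$
We assume $\sigma>1$. The only other possibility is $\sigma=1$, where $q(Z)=W$ and caches give no asymptotic saving.

**Lemma 4** ([12, Theorem 3.2 and Proposition 3.3]). *If $s\in\mathcal P$, every nonempty finite $V\subset\mathbb Z^d$ satisfies $|V|\le\prod_j|\phi_jV|^{s_j}$. The vector $(\min\{s_j,1\})_j$ also lies in $\mathcal P$.*

In particular $\theta\le1$.

We prove the lower bound for a wider class. A *$(\sigma,\theta)$-reduction* is a computation whose outputs are sums of terms, evaluated as above, with two properties:

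- Every operand of a term is an input or a completed output.
- A set of terms that uses at most $z$ distinct operands and contributes to $e$ outputs has at most $z^{\sigma-\theta}e^\theta$ members.

By Lemma 4, every loop nest is such a reduction.

**Theorem 5.** *Let a $(\sigma,\theta)$-reduction with $0<\theta\le1<\sigma$ be executed with speed $S$. Let $\alpha\ge1$ and $Z\ge p$ satisfy $p\,\alpha^{\sigma/\theta-1}(Z/S)^\sigma\le\delta W$. There is an integer $Y$, determined by these parameters, with $Z/S\le Y=O(\alpha^{1/\theta}Z/S)$, such that*
$$Q^{\rm pr}(Y)\le\alpha\,q(Y)\quad\Longrightarrow\quad Q^{\rm sh}(Z)+X=\Omega\!\left(\frac{S^{\sigma-1}}{\alpha^{\sigma/\theta-1}}\,q(Z)\right).$$

*Proof.* Put
$$\gamma=(4^{1+1/\sigma})^{1-\sigma/\theta},\qquad \kappa=\frac8\gamma\,\alpha^{1/\theta-1/\sigma}.$$
Take $\ell$ as in Lemma 2, and let $Y=\lceil(4\alpha\ell)^{1/\sigma}\rceil$. Then $Y$ lies in the stated range, and $\ell\le W/(2p)$ for small $\delta$.

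Cut each thread into *segments* containing exactly $\ell$ terms, followed by a remainder with fewer. There are at least $W/\ell-p\ge W/(2\ell)$ segments.

Fix optimal private strategies for size $Y$. Charge each segment for its loads and for the outputs it completes. Every output must be stored, so the total charge is at most
$$Q^{\rm pr}(Y)\le\frac{\alpha W}{Y^{\sigma-1}}\le Y\cdot\frac W{4\ell}.$$
Hence at least $W/(4\ell)$ segments have charge at most $Y$.

An operand used in such a segment was resident at its start, was loaded in it, or was completed in it. So the segment uses at most $2Y\le4(4\alpha\ell)^{1/\sigma}$ distinct operands. The number of outputs to which its terms contribute is therefore at least
$$\left(\frac{\ell}{(2Y)^{\sigma-\theta}}\right)^{1/\theta}\ge\gamma\,\alpha^{1/\sigma-1/\theta}\ell^{1/\sigma}=\frac{8\,\ell^{1/\sigma}}\kappa.$$

The terms of a piece meet at most two segments. Consequently, the number of pairs $(U,o)$ in which piece $U$ evaluates a term of output $o$ is at least
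$$\frac12\cdot\frac W{4\ell}\cdot\frac{8\,\ell^{1/\sigma}}\kappa=\frac{W\ell^{1/\sigma-1}}\kappa.$$
For each pair, follow that term up the summation tree of $o$. The last value on this path that is created in $U$ is exported. Different pairs give different values, because the trees are disjoint and so are the pieces. Lemma 2 now applies. ∎

The matching algorithm needs two tile shapes in one coordinate system: an optimal shape, and a shape with fewer outputs. The next lemma extends the flag construction of Demmel and Rusciano [13] to provide both.

For a basis $v_1,\dots,v_d$ of $\mathbb Z^d$, write
$$\operatorname{box}(L)=\Big\{\sum_ku_kv_k:\ u_k\in\mathbb Z,\ 0\le u_k<L_k\Big\},$$
$$J_j=\{k:\ \phi_jv_k\notin\operatorname{span}_{\mathbb Q}(\phi_jv_1,\dots,\phi_jv_{k-1})\}.$$

**Lemma 6.** *There are a basis of $\mathbb Z^d$, a constant $\varepsilon\in(0,1)$, and nonincreasing vectors $x,x'\in[0,1]^d$ such that*
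$$\sum_kx_k=\sigma,\qquad \sum_{k\in J_j}x_k\le1\quad(0\le j\le m),$$
$$\sum_kx'_k=\sigma-\varepsilon\theta,\qquad \sum_{k\in J_0}x'_k\le1-\varepsilon,\qquad \sum_{k\in J_j}x'_k\le1\quad(1\le j\le m).$$
*Moreover, if $L_1\ge\dots\ge L_d\ge1$, then $|\phi_j\operatorname{box}(L)|=O\big(\prod_{k\in J_j}L_k\big)$.*

*Proof.* The polyhedron $\mathcal P$ has finitely many vertices. So, for all small $\varepsilon>0$, the minimum of $\sum_js_j-\varepsilon s_0$ over $\mathcal P$ is $\sigma-\varepsilon\theta$. Duality gives finitely many weights $y_H\ge0$ on nonzero subspaces with
$$\sum_Hy_H\dim H=\sigma-\varepsilon\theta,\qquad \sum_Hy_H\dim\phi_jH\le1-\varepsilon\,[j=0].$$

Among these solutions choose one that maximizes $\sum_Hy_H(\dim H)^2$. The maximum exists because the total weight is bounded, and only the weight given to each of the finitely many dimension patterns matters.

Suppose two incomparable subspaces $H,H'$ have positive weight. Move an equal small weight from them to $H+H'$ and $H\cap H'$, dropping the zero subspace. Dimension is modular and $\dim\phi_j(\cdot)$ is submodular, so the displayed conditions still hold. The sum of squares strictly increases, a contradiction. The support is thus a chain.

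Extend this chain to $H_1\subset\dots\subset H_d$ with $\dim H_k=k$. The lattices $H_k\cap\mathbb Z^d$ are saturated, so $\mathbb Z^d$ has a basis whose first $k$ vectors span $H_k$ for every $k$. Set $x'_k=\sum_{l\ge k}y_{H_l}$. Since $\dim\phi_jH_l=|J_j\cap\{1,\dots,l\}|$, this vector satisfies the required relations. Some $\phi_jv_1$ is nonzero, so $x'_1\le1$.

There are finitely many possible tuples $(J_0,\dots,J_m)$. Choose a sequence $\varepsilon\to0$ along which the tuple is constant and $x'$ converges, and let $x$ be the limit. The conditions on $x$ involve only this tuple. They therefore hold for the basis of any one member of the sequence, which we fix together with its $\varepsilon$ and $x'$.

Finally, express $\phi_j\operatorname{box}(L)$ in the basis $\{\phi_jv_k:k\in J_j\}$ of the image. The coordinate with index $k$ receives contributions only from $v_k,\dots,v_d$. It has magnitude $O(L_k)$ and a fixed denominator, so it takes $O(L_k)$ values. ∎

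**PACO loop-nest algorithm:** Let $\lfloor\cdot\rfloor_2$ denote rounding down to a power of two. Choose $t\in[1,p^{1-1/\sigma}]$, and put $h=t^{1/\varepsilon}$ and $N=\lfloor n/p\rfloor_2$.

For each $i\ge0$ with $z_i:=2^ih\le N$, let the tile $\mathcal T_i$ be the box with sides $\lfloor2^{ix_k}h^{x'_k}\rfloor_2$. Lemma 6 gives
$$|\mathcal T_i|=\Theta(z_i^\sigma/t^\theta),\qquad |\phi_0\mathcal T_i|=O(z_i/t),\qquad |\phi_j\mathcal T_i|=O(z_i)\quad(j\ge1). \tag{3}$$
All sides are powers of two and at most $N$. The tiles thus give nested partitions of the cube $\operatorname{box}(N,\dots,N)$. Order the cube recursively, so that every tile of every level is contiguous.

Let $G$ be the box with sides $\lfloor p^{x_k/\sigma}\rfloor_2$. It has between $p/2^d$ and $p$ points. They name the active threads, and the remaining threads are idle. Number the active threads recursively, using the nested boxes with sides $\lfloor2^{ix_k/\sigma}\rfloor_2$ for $2^i\le p$. A set $I$ of at most $r$ consecutive active threads meets $O(1)$ such boxes with $2^i=\Theta(r)$. Hence
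$$|\phi_jI|=O(r^{1/\sigma}). \tag{4}$$

Tile $\mathbb Z^d$ by translates of the box $NG+\operatorname{box}(N,\dots,N)$, and process those that meet the iteration space one at a time. Within a translate, thread $g\in G$ traverses the cube shifted by $Ng$. All threads follow the same order in lockstep, and points outside the iteration space become idle steps. Each thread keeps its own partial sums. At the end, these are combined by balanced binary trees, level by level.

**Theorem 7.** *Let $a$ be a sufficiently large constant and $n\ge p^{a+2}$.*

*(a) The algorithm takes $O(W/p)$ steps. For every set $I$ of $r$ consecutive threads and every $Z$ with $p^a\le Z\le n/p$,*
$$Q_I(Z)=O\!\left(\frac rp\,t^\theta\max\Big\{1,\frac{r^{\sigma-1}}{t^\sigma}\Big\}\,q(Z)\right).$$

*(b) If $Z_1\ge p^a$ and $pZ_1\le Z_2\le n/p$, a cache-aware program takes $O(W/p)$ steps with $Q^{\rm pr}(Z_1)=O(q(Z_1))$ and $Q^{\rm sh}(Z_2)=O(q(Z_2))$.*

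*Proof.* (a) The large boxes have diameter $O(pN)=O(n)$. Those processed contain $O(W)$ points in total, so the traversal takes $O(W/p)$ steps.

Consider the period in which each thread of $I$ traverses one tile of level $i$. These tiles are translates of one another by the vectors $Ng$. By linearity, (3) and (4), they use $O(r^{1/\sigma}z_i)$ distinct operands altogether. They also use $O(rz_i/t)$ partial sums. Choose $i$ with
$$z_i=\Theta\!\left(\frac Z{\max\{r^{1/\sigma},\,r/t\}}\right).$$
This is possible because the fraction lies between $Z/p\ge h$ and $Z\le2N$.

Each period then fits in $O(Z)$ words and costs $O(Z)$ transfers. There are $O(Wt^\theta/(pz_i^\sigma))$ periods, which gives the claimed bound for the traversal.

Applying (3) to the largest tiles shows that there are $O(t^{\theta-1}q(N))=O(q(N))$ partial sums in all. Combining them takes $O(q(N)/p+\log p)$ steps. Since $\sigma=\sum_kx_k\le d$, we have $q(N)\ge n\ge p^2$. So this phase takes $O(q(N)/p)$ steps and adds $O((r/p)\,q(Z))$ to $Q_I(Z)$.

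(b) Take $t=1$ and process tiles with $z_i=\Theta(Z_2)$ one at a time. Each consists of $\Theta((Z_2/Z_1)^\sigma)=\Omega(p)$ subtiles with $z_{i'}=\Theta(Z_1)$. Run these in batches of at most $p$, one subtile per thread.

A batch produces $O(pZ_1)$ partial sums. Add them into the running output sums by balanced trees before starting the next batch. This takes $O(Z_1+\log p)$ steps, which is dominated by the $\Theta(Z_1^\sigma)$ steps of the batch.

Each batch costs $O(pZ_1)$ private transfers. Each tile needs $O(Z_2+pZ_1)=O(Z_2)$ shared words and $O(Z_2)$ shared transfers. There are $O(W/(pZ_1^\sigma))$ batches and $O(W/Z_2^\sigma)$ tiles, which gives the bounds. ∎

**Corollary 8.** *The price of an affine loop nest as above is $\Theta(p^{\theta(1-1/\sigma)})$, while cache-aware overhead is $O(1)$.*

*Proof.* For the upper bound, take $t=p^{1-1/\sigma}$ in Theorem 7(a), with $r=1$ and $r=p$. The cache-aware claim is Theorem 7(b).

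For the lower bound we may assume that $\theta>0$ and that the overhead satisfies $\rho\le p$. Apply Theorem 5 with $\alpha=\rho$ and $Z=Z_*$ to the execution in (2). Its size $Y$ satisfies $p^a\le Y\le p^{O(1)}$. So $(Y,pY)$ is admissible, and $Q^{\rm pr}(Y)\le\rho\,q(Y)$. Theorem 5 and (2) give
$$2\rho=\Omega\big(p^{\sigma-1}\rho^{1-\sigma/\theta}\big),$$
that is, $\rho=\Omega(p^{\theta(1-1/\sigma)})$. ∎

**Discussions:** With $t=p^{1-1/\sigma}$, Theorem 7(a) gives overhead $O(t^\theta)$ for every $r$. One program therefore attains this overhead throughout any tree of caches over consecutively numbered processors, for sizes in the stated range. It does not need to know the tree.

Obliviousness is free exactly when $\theta=0$. The scalar sum $\sum_{i,j,k}A_{ij}B_{jk}D_{ki}$ has $\sigma=3/2$ and $\theta=0$, so its price is $\Theta(1)$. MM has the same three access patterns, but one of its arrays is written, and its price is $\Theta(p^{1/6})$. Direct convolution and direct $n$-body force evaluation have $\sigma=2$ and $\theta=1$, so their price is $\Theta(\sqrt p)$.

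### D. 1D and GAP

These recurrences [1], [16] are
$$D_j=\min_{0\le i<j}\{D_i+w(i,j)\},$$
$$D_{ij}=\min\Big\{D_{i-1,j-1}+s_{ij},\ \min_{k<j}\{D_{ik}+w(k,j)\},\ \min_{k<i}\{D_{kj}+w'(k,i)\}\Big\}.$$
Indices run up to $n$. The first entry is given and all other entries are outputs. As in [1], the weights are computed without memory access. We consider direct evaluation, in which every term is computed and each minimum may be taken in any order. Thus $W=\Theta(n^2)$ for 1D and $W=\Theta(n^3)$ for GAP, and $\sigma=2$ for both.

**Theorem 9.** *Direct evaluation of 1D and of GAP has price $\Theta(\sqrt p)$, while cache-aware overhead is $O(1)$.*

*Proof.* A term is determined by its operand and its output. Both computations are therefore $(2,1)$-reductions, and the lower-bound argument of Corollary 8 applies.

For the upper bounds, let $b=\lceil\sqrt n\rceil$. Cut the 1D table into intervals of length $b$ and the GAP table into $b\times b$ blocks. Process them in increasing and row-major order, respectively.

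The contribution of one interval to a later interval of the same row or column is a $b\times b$ nest $C[j]\oplus\!=f_{ij}(A[i])$, with $\sigma=2$ and $\theta=1$. Run the nests that contribute to the current block one after another, each on all threads. Use Theorem 7(a) with $t=\sqrt p$ for the oblivious program, and Theorem 7(b) for the cache-aware one. The theorem applies because $b\ge p^{a+2}$ and $n^{1/3}\le b/p$. There are $O(W/b^2)$ nests in total.

A single thread then finishes the block by combining the nests' results with the remaining terms. This takes $O(b+n/b)$ operations per entry, and $O(W/\sqrt n)$ in total. That amount is $O(W/p)$, and it is $O(q(Z))$ for all admissible sizes $Z$. ∎

### E. MM

Classic $n\times n$ MM on a semiring is the nest $C[i,j]\oplus\!=A[i,k]\otimes B[k,j]$. The three coordinate axes force every two of the weights $s_j$ to sum to at least $1$. The vector $(\frac12,\frac12,\frac12)$ is feasible (the Loomis–Whitney case of [12]), so it is the unique optimum. Thus $\sigma=3/2$ and $\theta=1/2$, and Corollary 8 gives price $\Theta(p^{1/6})$.

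We now obtain the whole trade-off, remove the upper limit on cache sizes in the algorithm, and balance the load for arbitrary $p$. Fix $1\le\alpha\le p^{1/4}$ and put $\beta=\sqrt p/\alpha^2$.

**PACO MM algorithm:** Write $p$ in base four. This splits the threads into groups whose sizes are powers of four, with at most three groups of each size.

Take the groups from largest to smallest. For a group of size $g$, cut across the longer side of the still unassigned rectangle of $C$, and give the group a rectangle with real side lengths $m_1,m_2$ and area $n^2g/p$. Each cut removes at least a quarter of the longer side. The perimeters therefore decrease geometrically, as in [1], and
$$\sum_{\rm groups}(m_1+m_2)=O(n),\qquad m_1,m_2\ge ng/p. \tag{5}$$

For this group let $\lambda=\min\{\lceil\alpha^2\rceil,\sqrt g\}$. Let $c$ be the largest power of four not exceeding $\min\{g^{1/3},\sqrt g/\lambda\}$, and let $R=\sqrt{g/c}$. Then
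$$\lambda\le R=O(\alpha p^{1/3}),\qquad c\le p^{1/3},\qquad c\le\sqrt g/\lambda\le\beta. \tag{6}$$

Name the group's threads $(u,v,w)$, with $0\le u,v<R$ and $0\le w<c$. In *round* $(y_1,y_2,y_3)$, thread $(u,v,w)$ spends $\lambda$ steps on the terms
$$i=Ry_1+u,\qquad j=Ry_2+v,\qquad k=c(\lambda y_3+e)+w\quad(0\le e<\lambda).$$
Indices start at zero, $i$ and $j$ are relative to the rectangle, and terms out of range are skipped. The thread adds these terms to its own partial sum for $(i,j)$.

The rounds form a box with sides
$$N_1=\lceil(m_1+1)/R\rceil,\qquad N_2=\lceil(m_2+1)/R\rceil,\qquad N_3=\lceil n/(c\lambda)\rceil.$$
The group visits them in lockstep in recursive octant order. Finally, its threads divide the entries evenly and add the $c$ partial sums of each entry.

**Theorem 10.** *Let $p\le n$, and let $C_0$ be a sufficiently large constant.*

*(a) The algorithm has $T\le(1+O(p/n))\,n^3/p$ and*
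$$Q^{\rm pr}(Z)=O\big(\alpha\,(n^3/\sqrt Z+p^{1/3}n^2)\big)\quad\text{for all }Z\ge C_0, \tag{7}$$
$$Q^{\rm sh}(Z)=O\big(\beta\,(n^3/\sqrt Z+n^2)\big)\quad\text{for all }Z\ge C_0p.$$

*(b) If a classic MM program satisfies (7), every execution of it with $T=O(n^3/p)$ has $Q^{\rm sh}(Z)=\Omega(\beta n^3/\sqrt Z)$ for all $C_0p\le Z\le\delta n^2/p^2$.*

*Proof.* **Balanced computation:** By (5), $m_1,m_2\ge g\ge R$ and $(1+R)/m_i\le2p/n$. Also $c\lambda\le p$. The rounds therefore take
$$\lambda N_1N_2N_3\le\frac{(m_1+1+R)(m_2+1+R)(n+c\lambda)}g=(1+O(p/n))\,\frac{n^3}p$$
steps. The final additions take $O(cn^2/p)$ steps and cost $O(cm_1m_2)$ transfers at either level.

**Private cost:** Put $V=m_1m_2n=\Theta(g\lambda N_1N_2N_3)$. For a power of two $b$, let $b_i=\min\{b,N_i\}$. The octant order splits the rounds into $O(\prod_iN_i/b_i)$ contiguous blocks with sides at most $b_i$.

Within a block, one thread touches at most $\lambda(b_1+b_2)b_3+b_1b_2\le3\lambda b^2$ operands and partial sums. With $b=\Theta(\sqrt{Z/\lambda})$, the group pays
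$$O\Big(V\Big(\frac1{b_1}+\frac1{b_2}+\frac1{\lambda b_3}\Big)\Big)=O\Big(\frac{\alpha V}{\sqrt Z}+Rn(m_1+m_2)+cm_1m_2\Big).$$
If even $b=1$ does not fit, then $Z=O(\lambda)$, and the trivial cost $O(V)$ meets the same bound. Summing over the groups with (5) and (6) proves (7).

**Shared cost:** Reserve $Z'=\lfloor(Z/6)\sqrt{g/p}\rfloor$ words for a group of size $g$. These shares sum to at most $Z$, and each is at least a large constant times $g$.

Within a block, the whole group touches at most $Rc\lambda(b_1+b_2)b_3+gb_1b_2$ operands and partial sums. This is at most $3gb^2$, because $\lambda\le R$. With $b=\Theta(\sqrt{Z'/g})$, the group pays
$$O\Big(V\Big(\frac1{Rb_1}+\frac1{Rb_2}+\frac1{\lambda b_3}\Big)\Big)=O\Big(\frac{\beta V}{\sqrt{Z'}}+n(m_1+m_2)+cm_1m_2\Big).$$
The first term is $O(\beta(g/p)^{3/4}n^3/\sqrt Z)$ and sums geometrically. By (5) and (6), the others sum to $O(\beta n^2)$.

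**Lower bound:** For $C_0\le Y\le n^2/p^{2/3}$, (7) gives $Q^{\rm pr}(Y)=O(\alpha\,q(Y))$. Apply Theorem 5 with a constant multiple of $\alpha$ and with $S=\Theta(p)$. Its size $Y=O(\alpha^2Z/p)$ lies in this range, so
$$Q^{\rm sh}(Z)+X=\Omega(\beta n^3/\sqrt Z).$$
By (1), $X\le Q^{\rm pr}(n^2)=O(p^{7/12}n^2)$. Since $\beta n^3/\sqrt Z\ge pn^2/\sqrt\delta$, the term $X$ can be dropped when $\delta$ is small. ∎

**Discussions:** The private bound proved for PACO MM in [1] is the endpoint $\alpha=1$. By part (b), every classic algorithm with that bound and linear speedup loses a factor $\Omega(\sqrt p)$ at the shared cache. At the other endpoint, $\alpha=p^{1/4}$ makes the shared cost optimal. The two overheads meet at $\alpha=\beta=p^{1/6}$.

### F. Strassen's algorithm

Let $n=2^K$, so $W=7^K$ and $\sigma=\log_4 7=\omega_0/2$. A call of *height* $j$ multiplies two $2^j\times2^j$ matrices. For $j\ge1$ it forms its result from the products $M_1,\dots,M_7$ returned by its children:
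$$C_{00}=M_1+M_4-M_5+M_7,\qquad C_{01}=M_3+M_5,$$
$$C_{10}=M_2+M_4,\qquad C_{11}=M_1-M_2+M_3+M_6.$$

**Theorem 11.** *If $Z\ge p$ and $p(Z/S)^\sigma\le\delta W$, an execution of Strassen's DAG with speed $S$ satisfies*
$$Q^{\rm sh}(Z)+X=\Omega\big(S^{\omega_0/2-1}q(Z)\big).$$
*The price is $\Theta(p^{\omega_0/2-1})$, while cache-aware overhead is $O(1)$.*

*Proof.* **Lower bound:** We use a form of the expansion argument of [3].

Fix a call $\nu$ of height $j\ge1$ and one of the $4^{j-1}$ positions in a quadrant. The seven child entries at this position, the four result entries, and the intermediate sums form a *gadget*. By the formulas above, a gadget is a connected graph of constant size. Every value lies in at most two gadgets.

Fix a piece $U$. Let $f(\nu)$ be the fraction of the result entries of $\nu$ that are created in $U$. Let $g(\nu)$ count the gadgets of $\nu$ that $U$ *splits*, meaning that they have values created both inside and outside $U$. An unsplit gadget contributes equally to $f(\nu)$ and to $f(\nu')$ for any child $\nu'$. Hence
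$$|f(\nu)-f(\nu')|\le g(\nu)/4^{j-1}. \tag{8}$$

Suppose $\ell\le W/2$, and let $k$ be the least integer with $7^k\ge2\ell$. Consider a call $\mu$ of height $k$ that has $w\le\ell$ of its scalar products in $U$. At least $w$ of its leaves have $f=1$, and at least $w$ have $f=0$. So at least $w$ leaves differ from $f(\mu)$ by $1/2$ or more.

Sum (8) along the paths from these leaves to $\mu$, and then over all $\mu$. A call of height $j$ lies on at most $7^j$ paths. If $U$ contains $w_U$ products, we obtain
$$\frac{w_U}2\le4\,(7/4)^k\sum_\nu g(\nu).$$

Summing over the pieces, there are at least $W(4/7)^k/8$ pairs of a piece and a gadget that it splits. A gadget is split by $O(1)$ pieces. Being connected, a split gadget contains an edge between two pieces, and hence an exported value. Since $7^k<14\ell$,
$$E(\ell)=\Omega\big(W(4/7)^k\big)=\Omega\big(W\ell^{1/\sigma-1}\big).$$
Lemma 2 with a constant $\kappa$ gives the stated inequality. Then (2) gives $\rho=\Omega(p^{\sigma-1})$.

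**Upper bounds:** We use the familiar combination of depth-first and breadth-first steps [1], [6]. Let $h=\lceil\log_7p\rceil$, and choose $k\le K-h$ with $4^k=\Omega(p)$.

Run the recursion depth-first down to height $k+h$. Unfold each call of that height breadth-first for $h$ levels. Deal its $7^h$ subcalls evenly to the threads, which run them depth-first. Split every matrix addition above height $k$ evenly among all threads.

This takes $O(W/p)$ steps. There are $O(W(4/7)^k)=O(q(4^k))$ scalar additions above height $k$. A depth-first call of height $j$ fits in $O(4^j)$ words. Therefore
$$Q^{\rm pr}(Z)=O\big(q(Z)+q(4^k)\big).$$

The choice $k=K-h$ is oblivious, and gives $Q^{\rm pr}(Z)=O(q(Z)+p^{1-2/\omega_0}n^2)$. By Lemma 1 its overhead is $O(p^{\sigma-1})$.

A cache-aware program chooses $4^k=\Theta(Z_1)$, so its private cost is $O(q(Z_1))$. A call of height $j\ge k+h$ then fits in $O(4^j+pZ_1)$ words. Choose such a $j$ with $4^j=\Theta(Z_2)$. The calls of height $j$ and the additions above them cost $O(q(Z_2))$ shared transfers in total. ∎

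## IV. Concluding Remarks

**More Related Works:** Limits of obliviousness are known for sequential sorting and permuting [17], for certain DAGs on sequential hierarchies [18], and for broadcasting in networks [19]. The computations studied here all have optimal sequential cache-oblivious algorithms, so their price comes from parallelism. The competing demands of private and shared caches were already recognized in [6], [7].

Several of our ingredients are adapted from earlier work. Cutting a thread into segments and bounding each by its projections follows [11], [12], [20]. Carson et al. [21] used the fact that an efficient segment touches many outputs to show that cache-oblivious algorithms cannot be write-avoiding. Theorem 5 combines a quantitative form of that step with Lemma 2. Blelloch and Gu [15] used elongated recursive tiles to save writes on asymmetric memories. The $R\times R\times c$ grid in Section III-E is that of 2.5D MM [22].

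Sorting, also treated in [1], and the FFT, recently given a PACO algorithm [23], behave differently. Their costs depend on the cache size through $\log Z$. Lemma 1 therefore loses only a constant factor for them when $Z_1\ge p^{\Omega(1)}$.

**Conclusions:** For the computations in Table I, knowing $p$ does not replace knowing the cache sizes once a cache is shared. The only exceptions are the loop nests with $\theta=0$.

Two relaxations leave a polynomial loss in place:

- *Randomization.* Each lower bound on the price uses at most four quantities: $T$, one shared cost, and two private costs. After padding with idle steps to fix $S$, Markov's inequality extends the bounds to expected costs, for any distribution of programs that is independent of the cache sizes.
- *Slower execution.* If the overhead $\rho$ also permits $T\le\rho W/p$, the same proofs apply with $S\ge p/\rho$. They give $\rho=\Omega(\sqrt p)$ for LCS and $\rho=\Omega(p^{1/7})$ for MM.

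We have not determined the effect of recomputation, or of replacing the LCS and Strassen DAGs by other algorithms for the same problems.
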